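# A Short Proof of Noise Robustness for Truncated Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main robustness theorem of Ben-David & Haghtalab (2014, Theorem 3). It says that truncating distances protects a centroid-based clustering from noise when the clean data lies in balanced balls of radius $r$ whose centers are at least $\nu$ apart. We derive all three of its guarantees, with the original constants, from one comparison of costs. The proof covers the full stated parameter range in Euclidean space, and every metric space when $\nu\ge 8r$, which is automatic for $k$-medians. We also show that the statement for general metric spaces is false at every admissible separation below $8r$, so this restriction cannot be removed.

## 1. Introduction

A few distant points can pull the centers of a clustering away from the groups they should represent. A natural remedy is to cap all distances at a threshold $\delta$ and to put the points that are far from every center in an extra cluster. Theorem 3 of Ben-David & Haghtalab (2014) asserts that this works on balanced, well-separated data. The clean points keep their partition, they stay close to their centers, and the cost grows by at most a fixed amount per noise point.

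How much work does this guarantee require? The original proof modifies an optimal solution twice, once to identify the partition and once to locate the centers. Separate lemmas treat the noiseless algorithm and the cost. We never modify a solution. Instead, we measure the *excess* of each ball: what it pays, minus what it would pay with its own best center. The excesses sum to at most the cost of the noise. A count shows that none is negative, so each is small. The same argument serves both the original and the truncated algorithm.

One qualification is unavoidable. The theorem is printed for arbitrary metric spaces, and in that generality it is false. Its hypotheses imply $\nu>6r$, and the failure is confined to $6r<\nu<8r$. In Section 6, we prove the theorem in every metric space outside this window, and in Euclidean space without restriction. In Section 7, we give counterexamples for every admissible $\nu$ in the window. These play no part in the proof. In Section 8, we compare the two proofs and locate the gap in the original.

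## 2. Related Work

Noise clusters go back to Dave (1991). The framework and the theorem studied here are due to Ben-David & Haghtalab (2014); see also the thesis of Haghtalab (2013). We know of no later simplification or correction. Our comparison is with the proof printed in the conference paper, since we have not seen its supplement or the full text of the thesis.

Later work on noise has pursued different guarantees. Kushagra et al. (2016) restrict the structure of the noise rather than its size. Kushagra et al. (2017) analyze convex relaxations of $k$-means with a noise cluster, under assumptions on where the noise lies.

Recovery of separated balls has also been studied without noise. Nellore & Ward (2013) and Del Pia & Ma (2021) use linear programming duality, with centers chosen among the data points. Kłopotek (2023) compares costs directly for Euclidean $k$-means, with a separation that grows like $\sqrt k$. The separation considered here does not depend on $k$.

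We keep two ideas of Ben-David & Haghtalab (2014): counting balls with no nearby center against balls with several, and locating a center by averaging over a ball. The count can be read as charging a fixed price per center, as in the Lagrangian relaxation of Jain & Vazirani (2001). Our contributions are the reduction of the whole theorem to one bound on excesses, the repair in Lemma 1, and the counterexamples.

## 3. Preliminaries

Let $(E,d)$ be a metric space, where distinct points may be at distance zero. Let $g:[0,\infty)\to[0,\infty)$ be continuous, strictly increasing and unbounded. The *cost* of a family $\mathcal C$ of disjoint finite subsets of $E$ is

$$\Lambda(\mathcal C)=\sum_{C\in\mathcal C}\ \inf_{c\in E}\ \sum_{x\in C}g(d(x,c)).$$

For a list $M$ of $k$ centers in $E$, let $d(x,M)$ be the distance from $x$ to the nearest one. The *$(k,g)$-centroid algorithm* $\mathcal A$ chooses $M$ to minimize the sum of $g(d(x,M))$ over its input, and assigns each point to a nearest center. This minimum equals the cost of its output, and no partition into $k$ parts costs less. The choices $g(x)=x$ and $g(x)=x^2$ give $k$-medians and $k$-means.

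Throughout, $\mathcal X\subseteq E$ is a finite dataset, $\mathcal I\subseteq\mathcal X$ is its clean part, and $n=|\mathcal I|$. We assume that the algorithms' minima are attained. Ties are broken arbitrarily.

## 4. The Truncated Paradigm

Fix $\delta>0$. We say that a set $S\subseteq\mathcal X$ *pays*

$$F_S(M)=\sum_{x\in S}g\big(\min\{\delta,d(x,M)\}\big).$$

**Definition 1** (truncated algorithm). On input $\mathcal X$, the algorithm $\mathcal A'=RT_\delta(\mathcal A)$ chooses $k$ centers $M'$ that minimize $F_{\mathcal X}$. Each point with $d(x,M')<\delta$ joins a nearest center, which gives $k$ *regular* clusters. The other points form the *noise cluster*.

Whatever the centers, $\mathcal X\setminus\mathcal I$ pays at most

$$\beta=|\mathcal X\setminus\mathcal I|\,g(\delta).$$

## 5. Measures of Robustness

We use the three measures of Ben-David & Haghtalab (2014). Let $M$ and $M'$ be the centers of $\mathcal A(\mathcal I)$ and $\mathcal A'(\mathcal X)$.

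**Definition 2** (robustness). With respect to $\mathcal A'$, the set $\mathcal I$ is

- *$0$-robust* if the same pairs of points of $\mathcal I$ share a cluster in $\mathcal A(\mathcal I)$ and in $\mathcal A'(\mathcal X)$;
- *$\alpha$-distance-robust* if $d(y,M')\le d(y,M)+\alpha$ for all $y\in\mathcal I$;
- *$\beta$-cost-robust* if some $\mathcal C^*\subseteq\mathcal A'(\mathcal X)$ covers at least $n$ points and has $\Lambda(\mathcal C^*)\le\Lambda(\mathcal A(\mathcal I))+\beta$.

## 6. Robustness of the Truncated Paradigm

The next definition collects the hypotheses of the original theorem.

**Definition 3** (admissible instance). Let $\mathcal I$ be partitioned into $B_1,\dots,B_k$ with $0<\rho_1n\le|B_i|\le\rho_2n$. Suppose that each $B_i$ lies within distance $r$ of a point $b_i\in E$, and that $d(b_i,b_j)\ge\nu$ for $i\ne j$. The instance is *admissible* if

$$\nu>4r+2g^{-1}\Big(\tfrac{\rho_1+\rho_2}{\rho_1}\,g(r)\Big),\tag{1}$$

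$$\delta\ge\tfrac\nu2\qquad\text{and}\qquad\beta<n\Big(\rho_1\,g\big(\tfrac\nu2-2r\big)-(\rho_1+\rho_2)\,g(r)\Big).\tag{2}$$

The last inequality is the original upper bound on $\delta$, with $g^{-1}$ and the denominator cleared. Put

$$t=g^{-1}\Big(g\big(\tfrac\nu2-2r\big)-\tfrac{\rho_2}{\rho_1}\,g(r)\Big).$$

By (1), we have $\nu>6r$, the number $t$ is well defined, and $t+2r\le\nu/2$.

**Theorem 1.** *Consider an admissible instance in which (a) $\nu\ge8r$, or (b) $E$ is a convex subset of a Euclidean or Hilbert space. With respect to $RT_\delta(\mathcal A)$, the set $\mathcal I$ is*

- *$0$-robust,*
- *$\min\{\nu/2,\ t+2r\}$-distance-robust,*
- *$g(\delta)|\mathcal X\setminus\mathcal I|$-cost-robust.*

Note that (1) already implies (a) whenever $g(2r)\le(1+\rho_2/\rho_1)g(r)$. This always holds for $k$-medians, and it holds for $k$-means when $\rho_2\ge3\rho_1$.

The proof uses two lemmas. The first says that a center can be moved close to a ball without hurting any of the ball's points. It is the only place where (a) or (b) is used.

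**Lemma 1.** *For every $i$ and $c\in E$, there is $c'\in E$ such that $d(y,c')\le\min\{d(y,c),\ \nu/2-r\}$ for all $y\in B_i$.*

*Proof.* (a) Here $3r\le\nu/2-r$. If $d(c,b_i)\le2r$, take $c'=c$, so that $d(y,c')\le3r$. Otherwise take $c'=b_i$, so that $d(y,c')\le r\le d(y,c)$.

(b) Let $c'$ be the projection of $c$ onto the closed ball of radius $r$ about $b_i$. It lies on the segment from $b_i$ to $c$, hence in $E$. Projection onto a closed convex set does not increase the distance to any point of that set, so $d(y,c')\le d(y,c)$. Also $d(y,c')\le2r\le\nu/2-r$. □

Let $w_i=\Lambda(\{B_i\})$ be the cost of serving $B_i$ with its own best center. Taking $b_i$ as the center shows that $w_i\le|B_i|g(r)$. The second lemma says that any centers whose total excess is at most $\beta$ recover the balls.

**Lemma 2.** *If a list $M$ of $k$ centers satisfies $F_{\mathcal I}(M)\le\sum_iw_i+\beta$, then it can be numbered $\mu_1,\dots,\mu_k$ so that*

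$$d(y,\mu_i)<t+2r\le\tfrac\nu2<d(y,\mu_j)\qquad\text{for all }y\in B_i\text{ and }j\neq i.$$

*Proof.* Let $e_i=F_{B_i}(M)-w_i$, so that $\sum_ie_i\le\beta$. With $h=\rho_2n\,g(r)$, condition (2) reads

$$\beta<\rho_1n\big(g(\tfrac\nu2-2r)-g(r)\big)-h=\rho_1n\big(g(t)-g(r)\big).\tag{3}$$

Say that $B_i$ *owns* the centers at distance less than $\nu/2$ from $b_i$. Every other center is at distance at least $\nu/2-r$ from each point of $B_i$, and $\delta\ge\nu/2-r$ too. Hence:

- If $B_i$ owns no center, then $e_i\ge|B_i|\big(g(\frac\nu2-r)-g(r)\big)>\beta+h$, by (3).
- If $B_i$ owns exactly one center $c$, then $F_{B_i}(M)\ge\sum_{y\in B_i}g(d(y,c'))\ge w_i$ by Lemma 1, so $e_i\ge0$.
- If $B_i$ owns several centers, then $e_i\ge-w_i\ge-h$.

There are $k$ balls and $k$ centers, and no center has two owners. So the first case occurs at least as often as the third. If it occurred at all, we would have $\sum_ie_i>\beta$. Therefore each $B_i$ owns exactly one center $\mu_i$.

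All the $e_i$ are now nonnegative, so each is at most $\beta$. By (3),

$$F_{B_i}(M)\le|B_i|\,g(r)+\beta<|B_i|\,g(t).$$

Since $t\le\delta$, some point of $B_i$ is at distance less than $t$ from a center. That center is at distance less than $t+r\le\nu/2-r$ from $b_i$, so it is $\mu_i$. For $y\in B_i$ and $j\ne i$, the triangle inequality gives $d(y,\mu_i)<t+2r$ and $d(y,\mu_j)>\nu-r-(t+r)\ge\nu/2$. □

*Proof of Theorem 1.* Let $M$ and $M'$ be the centers of $\mathcal A(\mathcal I)$ and $\mathcal A'(\mathcal X)$. The list $M'$ is optimal, truncation cannot raise a cost, and the noise pays at most $\beta$. Thus

$$F_{\mathcal X}(M')\le F_{\mathcal X}(M)\le\Lambda(\mathcal A(\mathcal I))+\beta\le\sum_iw_i+\beta.\tag{4}$$

As $F_{\mathcal I}\le F_{\mathcal X}$, Lemma 2 applies to both $M$ and $M'$. Every $y\in\mathcal I$ therefore has $d(y,M')<t+2r\le\nu/2\le\delta$. This gives distance-robustness and keeps $\mathcal I$ out of the noise cluster. Both algorithms then partition $\mathcal I$ into $B_1,\dots,B_k$, which is $0$-robustness. Finally, the regular clusters cover $\mathcal I$ and cost at most $F_{\mathcal X}(M')$, so (4) gives cost-robustness. □

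## 7. Non-robustness Below Separation $8r$

In this section, we show that condition (a) cannot be weakened in general metric spaces. We build a hub that helps every ball slightly. When there are many balls, it pays to abandon one of them and move its center to the hub.

**Theorem 2.** *Fix any $g$, $r$, $\nu$ and ratio $\kappa=\rho_2/\rho_1\ge1$ that satisfy (1), with $\nu<8r$. There is an admissible instance with these parameters, in a finite metric space and with one noise point, such that $\mathcal I$ is neither $0$-robust nor $g(\delta)$-cost-robust, however ties are broken. For some way of breaking ties, $\mathcal I$ is not $\nu/2$-distance-robust either.*

Note that such parameters exist for $k$-means: take $\kappa=1$ and $(4+2\sqrt2)r<\nu<8r$.

*Proof.* Set $\delta=\nu/2$, so that $3r<\delta<4r$. Choose $u$ with $\max\{r/2,\ \delta-3r\}<u<r$, and put

$$\eta=g(u+2r)-g(\delta-r)>0,\qquad w=Ng(u)+g(u+r)+g(u+2r).$$

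Here $N$ is a positive integer so large that

$$w\le(N-1)g(r)\qquad\text{and}\qquad g(\delta)<N\big(g(\delta-2r)-(1+\kappa)g(r)\big).\tag{5}$$

This is possible by $u<r$ and (1). Next choose $k\ge\kappa$ with $(k-1)\eta>(N+2)g(\delta)$, and $L\ge\delta$ with $g(L/2)>kw+g(\delta)$.

Let $E$ be the vertex set of the following graph, with the shortest-path metric. A hub $o$ is joined to a vertex $z$ by an edge of length $L$, and $k$ identical *blocks* are attached to $o$. Block $i$ consists of vertices $q_i,b_i,c_i$ and a set $P_i$ of $N$ further vertices. Its edges and their lengths are

$$o\ \overset{\delta-r}{\longleftrightarrow}\ q_i\ \overset{r}{\longleftrightarrow}\ b_i\ \overset{r}{\longleftrightarrow}\ p\ \overset{u}{\longleftrightarrow}\ c_i\qquad(p\in P_i).$$

Let $B_i=P_i\cup\{b_i,q_i\}$, $\mathcal I=\bigcup_iB_i$ and $\mathcal X=\mathcal I\cup\{z\}$. Then $B_i$ is the ball of radius $r$ about $b_i$, and $d(b_i,b_j)=\nu$. By (5), the instance is admissible with $\rho_1=1/k$ and $\rho_2=\kappa/k$. The centers $c_1,\dots,c_k$ show that $\Lambda(\mathcal A(\mathcal I))\le kw$. Let $M'$ be any minimizer of $F_{\mathcal X}$.

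*Some block has no center of $M'$.* Suppose otherwise. Then each block has exactly one, and $z$ pays $g(\delta)$. Different blocks are at least $2(\delta-r)>\delta$ apart, so only its own center matters to $B_i$. If that center is $c_i$, then $B_i$ pays $w$. If not, at least $N-1$ points of $P_i$ are at distance at least $r$ from it, because $2u>r$. Then $B_i$ pays at least $w$, by (5). So $F_{\mathcal X}(M')\ge kw+g(\delta)$. But

$$F_{\mathcal X}(o,c_2,\dots,c_k)\le(N+2)g(\delta)+(k-1)(w-\eta)+g(\delta)<kw+g(\delta),$$

a contradiction. Say that block 1 has no center. Each $p\in P_1$ then has $d(p,M')\ge d(p,o)=\delta+r$, so $P_1$ lies in the noise cluster.

*Failure of $0$-robustness.* Every regular cluster meets $\mathcal I$. Otherwise, move its center to $c_1$. No point of $\mathcal I$ pays more, $z$ pays at most $g(\delta)$ more, and $P_1$ saves $N(g(\delta)-g(u))>g(\delta)$ by (5). This contradicts optimality. Thus $\mathcal A'(\mathcal X)$ splits $\mathcal I$ into $k+1$ nonempty parts, while $\mathcal A(\mathcal I)$ has at most $k$.

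*Failure of cost-robustness.* No center is at $z$, since its cluster would miss $\mathcal I$. So the noise cluster contains $z$ as well as $P_1$. Any subfamily that covers at least $n=|\mathcal X|-1$ points must include this cluster. Its diameter is at least $L$, so its cost is at least $g(L/2)>\Lambda(\mathcal A(\mathcal I))+g(\delta)$.

*Failure of distance-robustness.* Let $M$ be optimal for $\mathcal A$ on $\mathcal I$. Since $kw<kNg(r)$, some $p\in\bigcup_iP_i$ has $d(p,M)<r$. By the symmetry of the blocks, we may choose $M$ so that $p\in P_1$. Then $d(p,M')\ge\delta+r>d(p,M)+\nu/2$. □

## 8. Comparing the Two Proofs

The original proof rests on three lemmas, two of which are proved in a supplement. The table shows what replaces each step.

| Task | Ben-David & Haghtalab (2014) | This paper |
|---|---|---|
| Partition found by $\mathcal A'$ | Their Lemma 2: build a hybrid of the optimal centers and the $b_i$ | Sum the excesses |
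| Distance bound | Their Lemma 2: a second comparison, cluster by cluster | Each term of the same sum is at most $\beta$ |
| Partition found by $\mathcal A$ | Their Lemma 3 | $M$ also appears in (4) |
| Cost bound | Their Lemma 1 | Read off from (4) |

Our Lemma 1 handles a case that the original argument omits. That argument draws a ball $D_i$ of radius $\nu/2-r$ about each $b_i$. The hybrid solution keeps the center in $D_i$ if there is exactly one, and uses $b_i$ otherwise. Its cost estimate has no term for the balls that keep their center. However, a point of such a ball may have been served by a center outside $D_i$, which the hybrid discards. This can happen even on the real line, with two centers on opposite sides of $B_i$, one just inside $D_i$ and one just outside. The next example shows that the omitted terms can decide the comparison.

**Example 1.** For $k$-means with $\kappa=1$, the construction in Theorem 2 works with $r=4$, $\nu=28$, $\delta=14$, $u=3$, $N=50$ and $k=500$. The hybrid of $(o,c_2,\dots,c_k)$ is $(b_1,c_2,\dots,c_k)$. It saves at most $52\cdot14^2=10192$ on $B_1$. On the other balls, which the estimate ignores, it loses $499\,(11^2-10^2)=10479$.

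## 9. Concluding Remarks

Comparing each ball with its own best center reduces all three robustness guarantees to inequality (4) and a count. Together, Theorems 1 and 2 also determine the scope of the original statement: for any $g$, $r$, $\nu$ and $\rho_2/\rho_1$ that satisfy (1), it holds in all metric spaces if and only if $\nu\ge8r$. Below that threshold it still holds wherever the conclusion of Lemma 1 does, and in particular in Euclidean space. We have not classified the other spaces in which it survives.
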